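# On the Unconditional Nonlearnability of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terwijn's theorem on hidden Markov models states that they cannot be learned in polynomial time under their own induced distributions, provided that factoring Blum integers is hard. We prove the same conclusion without any assumption. For models of polynomial size, words of length $n$ and inverse polynomial error, the problem requires $n^{\Theta(n)}$ examples, whatever the computing power of the learner. For models with cycles, the lower bound survives when the hypothesis may be larger than the target by any constant factor. We also show that ruling out efficient learning with hypotheses of arbitrary polynomial size would separate P from NP.

**Keywords.** Pac-learning, hidden Markov models, sample complexity, positive examples.

## 1 Introduction

When a hidden Markov model (HMM) is inferred from data, the data are normally produced by the model itself. Terwijn [15] formalized this situation as a variant of Valiant's pac-learning [16], called the *HMM Learning Problem*. The learner sees words of length $n$ drawn from an unknown HMM $M$ and must return an HMM with the same number of states. This hypothesis should generate most of the output of $M$, and only a small fraction of all words should be generated by the hypothesis but not by $M$.

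Known hardness results for efficient learning of such models rest on unproved assumptions. Abe and Warmuth [1] showed that likelihood maximization over large alphabets is hard unless RP = NP. Kearns et al. [7] and Mossel and Roch [11] derived hardness of learning the distribution from the noisy parity problem. Daniely and Vardi [5] used local pseudorandom generators to show that finite automata are hard to learn under the uniform distribution. The information-theoretic bound of Sharan et al. [13] needs no assumption, but it concerns recovering the transition matrix, which the HMM Learning Problem does not require.

We show that the HMM Learning Problem is hard unconditionally, and we determine its sample complexity up to a constant in the exponent. For acyclic models with $O(n^3)$ states and inverse polynomial error, $n^{n/2}$ examples are necessary and $n^{O(n)}$ suffice (Theorem 2). Thus the learner needs far more examples than there are words of length $n$.

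We then allow the hypothesis more states than the $m$ states of the target. If targets may have cycles, the bound $n^{n/2}$ holds for hypotheses with $Cm$ states, for every constant $C$. With $o(m^2)$ states there is still no polynomial bound on the sample size (Theorem 3). In contrast, polynomially many examples suffice once the hypothesis may have $m^2\cdot\mathrm{poly}(n,1/\varepsilon,1/\delta)$ states, and so does polynomial time if P = NP (Theorem 4). The cryptographic results cover arbitrary representations of the hypothesis and constant error, and we do not supersede them in these two respects. Theorem 4 shows that an unconditional result must restrict the hypothesis unless it also proves P ≠ NP.

The obstacle we exploit is of a familiar kind: learning from positive examples is difficult when the hypotheses are not closed under intersection. See Natarajan [12], Shvaytser [14] and, for proper learning, Ben-David et al. [2]. In that distribution-free setting an adversary chooses the distribution. Here one distribution is uniform, and the other must be produced by the states of the target. To count states we use a version of the fooling set method [3,6] that tolerates errors.

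The statement that we strengthen is the following.

**Theorem 1.** (Terwijn [15, Theorem 3]) *If factoring Blum integers is hard, then no polynomial time algorithm solves the HMM Learning Problem, even for polynomial size models that generate only words of length $n$.*

The proof in [15] starts from the hardness of learning automata under the uniform distribution, which is attributed there to Kharitonov [8]. Daniely and Vardi [5] describe that question as having been open before their work. Our proofs use none of these results.

## 2 Hidden Markov Models

Let $\Sigma=\{0,1\}$. We write $\mathcal U$ for the uniform distribution on $\Sigma^n$, $d_{TV}$ for total variation distance, and $\bar\beta$ for the complement of a letter $\beta$. The *density* of $X\subseteq\Sigma^t$ is $|X|/2^t$.

**Definition 1.** An HMM $M=(Q,\pi,a,b)$ consists of a finite set of states $Q$, initial probabilities $\pi_q$, transition probabilities $a_{q,q'}$ and output probabilities $b_{q,\beta}$ for $\beta\in\Sigma$. Final states, which have no outgoing transitions, are permitted. The *likelihood* of $w=w_1\cdots w_t$ is
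$$L_w(M)=\sum_{q_1,\dots,q_t}\pi_{q_1}b_{q_1,w_1}\prod_{i=2}^t a_{q_{i-1},q_i}b_{q_i,w_i}.$$
A sequence of states that contributes a positive term is a *run* for $w$. If there is one, $M$ *generates* $w$.

As in [15], once $n$ is fixed we identify $M$ with the set $\{w\in\Sigma^n:L_w(M)>0\}$. The lower bounds use two elementary facts about runs.

**Lemma 1.** *Suppose that runs of $H$ for $u$ and $v$ visit the same state $h$, at positions $t$ and $t'$ respectively. Let $\beta$ be any letter that $h$ can output. Then $H$ generates $u_1\cdots u_{t-1}\,\beta\,v_{t'+1}\cdots v_{|v|}$ and all its nonempty prefixes.*

*Proof.* Follow the first run up to $h$ and the second run after it. An initial segment of a run is again a run. □

**Lemma 2.** *Let $H$ have $s$ states, let $w$ be a nonempty word, and let $X_0\subseteq\Sigma^{n_1}$ and $Z_0\subseteq\Sigma^{n_2}$. Suppose that at least half of all pairs $(x,z)\in\Sigma^{n_1}\times\Sigma^{n_2}$ lie in $X_0\times Z_0$ and are such that $H$ generates $xwz$. Then there are sets $X\subseteq X_0$ and $Z\subseteq Z_0$, each of density at least $1/(2s^2)$, and a sequence $\tau$ of $|w|$ states, such that every $xwz$ with $x\in X$ and $z\in Z$ has a run that follows $\tau$ on $w$.*

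*Proof.* Choose a run for each such pair. Classify the pairs by the states at the first and last letters of $w$. Some class contains at least a fraction $1/(2s^2)$ of all pairs. Let $X$ and $Z$ be its two projections, and take $\tau$ from any one of its runs. Since the end states agree, the pieces can be joined freely. □

We call $\tau$ a *trace* of $w$.

## 3 Learning Hidden Markov Models

A target $M$ is always assumed to output at least $n$ letters with probability 1. It then induces the distribution $\mathcal D_M(w)=L_w(M)$ on $\Sigma^n$. For any HMM $H$, put
$$\mathrm{error}_M(H)=\Pr\nolimits_{\mathcal D_M}[M-H]+\Pr\nolimits_{\mathcal U}[H-M].$$

**HMM Learning Problem** [15]. The learner receives $n$, the number $m$ of states of an unknown HMM $M$, parameters $\varepsilon,\delta<1/2$, and independent examples from $\mathcal D_M$. It must output an HMM $H$ on $m$ states that satisfies $\mathrm{error}_M(H)<\varepsilon$ with probability at least $1-\delta$.

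Our lower bounds hold for randomized learners with unlimited computing power. The hypothesis may have cycles even when the target does not.

**Theorem 2.** *The HMM Learning Problem is not solvable in polynomial time. More precisely:*

(a) *Let $n$ be a sufficiently large power of two, $m=20n^3+n^2$, $\varepsilon=n^{-40}$ and $\delta<1/2$. Every learner needs at least $n^{n/2}$ examples. This holds already for polynomial size acyclic targets that stop after exactly $n$ letters and have all nonzero probabilities at least $1/n$.*

(b) *For all values of the parameters, $(nm/\varepsilon)^{O(n)}\log(1/\delta)$ examples suffice.*

Part (a) rests on two propositions. The first reduces it to finding many targets that look alike but have no good hypothesis in common.

**Proposition 1.** *Let $\{M_c\}$ be a finite family of targets on $m$ states, whose distributions are all within total variation distance $\Delta$ of one distribution $\mathcal D$. Suppose that every HMM with at most $s$ states has error less than $\varepsilon$ for at most a quarter of the $M_c$. Then a learner that outputs at most $s$ states, and succeeds on every $M_c$ with probability at least $1/2$, needs at least $1/(4\Delta)$ examples.*

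*Proof.* Run the learner on $N$ examples from $\mathcal D$. By averaging, there is a $c$ such that its output has error less than $\varepsilon$ for $M_c$ with probability at most $1/4$. Drawing the examples from $\mathcal D_{M_c}$ instead changes this probability by at most $N\Delta$. Hence $1/4+N\Delta\ge1/2$. □

We now construct the family. Let $n=2^\nu$ be large, and put
$$k=2\nu+3,\qquad K=2^k=8n^2,\qquad T=n/2,\qquad \ell=9\nu .$$
The *marker* is the word $\mu=10^\ell1$. For $1\le j\le T$, the *stamp* $\sigma_j$ is the $\nu$-bit binary expansion of $j$ followed by a 1. A word of length $n$ is *legal* if it can be written as
$$x\;\mu\;e\,y\,e\;\mu\;\sigma_j\;z,\qquad e\in\Sigma^k,\quad |x|=i-1,\quad |y|=j-i+1,\quad 1\le i\le j\le T. \tag{1}$$
We call $e$ the *key*, $y$ the *filler* and $eye$ the *core*. Position $\ell+2+k+d$ is called *slot* $d$, so the filler occupies slots $i,\dots,j$. Note that $j$ determines the position of the second marker.

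The model $M_0$ chooses $i$ and $e$ uniformly and uses fair coins for the letters of $x$, $y$ and $z$. After slot $d<T$ it prolongs the filler with probability $1/n$. It has the following *core states*, where $1\le i,d,j\le T$, $e\in\Sigma^k$, and $u$ ranges over the words with $1\le|u|\le k$.

- $\mathrm{open}(i,u)$ outputs the last letter of $u$. If $|u|<k$, it moves to $\mathrm{open}(i,u0)$ or $\mathrm{open}(i,u1)$ with equal probability. Otherwise it moves to $\mathrm{fill}(i,u)$.
- $\mathrm{fill}(d,e)$ outputs a fair coin. If $d<T$, it moves to $\mathrm{fill}(d+1,e)$ with probability $1/n$. With the remaining probability it moves to $\mathrm{close}(d,e)$.
- $\mathrm{close}(j,u)$ outputs the first letter of $u$ and moves to $\mathrm{close}(j,u_2\cdots u_{|u|})$. If $|u|=1$, it moves to the second marker instead.

There are $T(5K-4)=20n^3-2n$ core states. The rest of $M_0$ has $O(n\log n)$ states: a chain for $x$, a chain for $z$ indexed by position, a chain spelling $\mu$ for each $i$, and a chain spelling $\mu\sigma_j$ for each $j$. After $i-1$ letters of $x$, the first marker begins with probability $1/(T-i+1)$. It is followed by $\mathrm{open}(i,0)$ or $\mathrm{open}(i,1)$ with equal probability. The words of $M_0$ are exactly the legal words.

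For a key $c$, the model $M_c$ is obtained as follows. Add a second copy of the chain $\mathrm{fill}(1,c),\dots,\mathrm{fill}(T-1,c)$, with the same exits. Redirect $\mathrm{open}(1,c)$ to this copy, and let its last state move to $\mathrm{close}(T-1,c)$ with certainty. Pad with unreachable states to a total of $m=20n^3+n^2$.

The words of $M_c$ are those that have a decomposition (1) with $(i,j,e)\ne(1,T,c)$. The models $M_0$ and $M_c$ can be coupled to agree unless $M_0$ chooses this triple. Therefore
$$d_{TV}(\mathcal D_{M_c},\mathcal D_{M_0})\le \frac{n^{-(T-1)}}{TK}=\frac{n^{-n/2-2}}4 . \tag{2}$$
The words that $M_c$ omits are thus almost never seen, although they form an inverse polynomial fraction of $\Sigma^n$. The next proposition shows that a hypothesis cannot afford to omit them for many keys at once.

**Proposition 2.** *An HMM with at most $m$ states has error less than $\varepsilon=n^{-40}$ for at most $K/4$ of the targets $M_c$.*

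*Proof.* Let $H$ have $s\le m\le21n^3$ states. Call $c$ *good* if $\mathrm{error}_{M_c}(H)<\varepsilon$, and assume that some key is good. We show that $H$ needs one state for every core state of $M_0$, and one more for every good key.

Call a word *clean* if it has no factor $0^\ell$. We use the following observation.

($*$) If $x$, $v$ and $z$ are clean, the only occurrences of $\mu$ in $x\mu v\mu\sigma_jz$ are the two displayed ones. Hence any decomposition (1) of the length $n$ prefix of this word has core $v$ and stamp $\sigma_j$.

*Step 1: assigning states.* A *frame* is a triple $F=(i,e,y)$ of one of two kinds. It is *short* if $|y|=1$. It is *long* if $i<T$ and $y=\bar e_k\bar e_1$. A frame fixes the word $\mu eye\mu\sigma_j$ in (1) and its position, and leaves $x$ and $z$ free.

Each $M_c$ chooses a given frame with probability at least $1/(8nTK)=1/(32n^4)$. Since some key is good, $H$ generates at least $3/4$ of the words of each frame. The fraction of pairs $(x,z)$ that are not both clean is at most $n2^{-\ell}\le1/4$. So Lemma 2 gives a trace of $\mu eye\mu\sigma_j$, together with sets $X_F$ and $Z_F$ of clean words, each of density at least $1/(2s^2)$. Fix these for every frame.

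For a core state $q$, define a set $\Phi(q)$ of states of $H$ as follows. Whenever $M_0$ visits $q$ while producing a short frame, put in $\Phi(q)$ the state that the trace of that frame occupies at the same position. If $q$ is a fill state, do this for the long frames too. Every core state is visited by some short frame, so $\Phi(q)\neq\emptyset$.

*Step 2: splicing two traces.* Suppose that the traces of frames $F$ and $F'$ occupy the same state $h$ at positions $t\ge t'$ within their cores. Positions are counted in the whole word, and primes refer to $F'$. Let $\beta$ be any letter that $h$ can output. Let $v$ consist of the core of $F$ before $t$, the letter $\beta$, and the core of $F'$ after $t'$. Then $|v|\le4k+3<\ell$, so $v$ is clean.

For $x\in X_F$ and $z\in Z_{F'}$, the word $x\mu v\mu\sigma_{j'}z$ has length $n+t-t'$. By Lemma 1, $H$ generates its length $n$ prefix. Since $|\mu v\mu\sigma_{j'}|\le27\nu+20$, and taking prefixes does not decrease density, these prefixes have density at least
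$$2^{-27\nu-20}/(4s^4)=\Omega(n^{-39})>\varepsilon .$$
Some key is good, so one of these prefixes is legal. Its second marker stands $t-t'$ positions later than the stamp $\sigma_{j'}$ prescribes. By ($*$) we conclude that
$$t=t',\qquad |v|\ge2k+1,\qquad\text{the first $k$ letters of $v$ equal its last $k$ letters.} \tag{3}$$
Since $t=t'$, the same conclusion holds with $F$ and $F'$ exchanged.

*Step 3: the sets $\Phi(q)$ are disjoint.* Let $h\in\Phi(q)\cap\Phi(q')$, as witnessed by frames $F$ and $F'$. By (3), both traces occupy $h$ at the same position. Suppose that this position holds the $\lambda$-th letter of the core of $F$, and that $\rho$ letters of the core follow it. Define $\lambda'$ and $\rho'$ likewise. By (3),
$$\lambda+\rho'\ge2k+1\qquad\text{and}\qquad\lambda'+\rho\ge2k+1. \tag{4}$$

Case 1. Both $q$ and $q'$ are fill states. Then $v$ begins with $e$ and ends with $e'$, so $e=e'$. The slots agree, so $q=q'$.

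Case 2. Both frames are short. Then $\lambda+\rho=\lambda'+\rho'=2k+1$, so (4) gives $\lambda=\lambda'$. Hence $i=j=i'=j'$.

- If $\lambda\le k$, take $\beta=e_\lambda$. Then (3) gives $e_1\cdots e_\lambda=e'_1\cdots e'_\lambda$, so $q=q'$.
- If $\lambda=k+1$, we are in Case 1.
- If $\lambda=k+1+g$ with $g\ge1$, take $\beta=e'_g$. Then (3) gives $e_g\cdots e_k=e'_g\cdots e'_k$, so $q=q'$.

Case 3. Up to symmetry, the only remaining possibility is that $F$ is long, $q$ is a fill state, $F'$ is short, and $q'$ is not a fill state. Here $(\lambda,\rho)$ is $(k+1,k+1)$ or $(k+2,k)$.

- If $\lambda'\le k$, then (4) forces $\lambda'=k$ and $\rho=k+1$. So $h$ can output $\bar e_k$. Splicing from $F'$ to $F$ gives the core $e'_1\cdots e'_{k-1}\bar e_k\bar e_1e$. Its $k$-th letter differs from its last letter, contradicting (3).
- If $\lambda'\ge k+2$, then (4) forces $\rho'=k-1$ and $\lambda=k+2$. Splicing from $F$ to $F'$ with $\beta=\bar e_1$ gives the core $e\bar e_k\bar e_1e'_2\cdots e'_k$. Its last $k$ letters begin with $\bar e_1$, again contradicting (3).

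So $q=q'$ in every case that can occur.

*Step 4: a good key costs an extra state.* Suppose that for some key $c$, each set $\Phi(\mathrm{fill}(d,c))$, $1\le d\le T$, consists of a single state $h_d$. The short frames $(d,c,0)$ and $(d,c,1)$ show that $h_d$ can output both letters. The long frames show that $H$ has a transition from $h_d$ to $h_{d+1}$ for all $d<T$.

Follow the trace of $(1,c,0)$ up to $h_1$, pass through $h_2,\dots,h_T$, and continue along the trace of $(T,c,0)$. This shows that $H$ generates
$$\mu\,c\,y\,c\,\mu\,\sigma_T\,z\qquad\text{for all }y\in\Sigma^T,\ z\in Z_{(T,c,0)} .$$
The word $cyc$ is clean for all but a fraction at most $n2^{-(\ell-2k)}\le1/2$ of the $y$. When it is clean, ($*$) shows that the only decomposition has $(i,j,e)=(1,T,c)$, so the word is not in $M_c$. Therefore
$$\Pr\nolimits_{\mathcal U}[H-M_c]\ge2^{-23\nu-11}/(4s^2)>\varepsilon,$$
and $c$ is not good.

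Thus every good key $c$ has a slot $d$ with $|\Phi(\mathrm{fill}(d,c))|\ge2$. By Step 3, the number of good keys is at most
$$s-(20n^3-2n)\le n^2+2n\le K/4 .\qquad\square$$

*Proof of Theorem 2.* For (a), apply Proposition 1 to the family $\{M_c\}$, using (2) and Proposition 2. At least $n^{n/2+2}$ examples are needed. The targets have the stated form by construction.

For (b), let $\theta=\varepsilon/(2n(m+2))$. Obtain $M'$ from $M$ by replacing all probabilities below $\theta$ by zero and renormalizing. In $n$ steps, $M$ uses one of the deleted entries with probability at most $n(m+2)\theta$. Hence $\Pr_{\mathcal D_M}[M']\ge1-\varepsilon/2$. Moreover, every $w\in M'$ has $\mathcal D_M(w)\ge\theta^{2n}$.

With probability at least $1-\delta$, a sample of size $(nm/\varepsilon)^{O(n)}\log(1/\delta)$ therefore has two properties. It contains every word of $M'$. Also, by Hoeffding's inequality and a union bound, each of the $2^{2^n}$ subsets of $\Sigma^n$ has a frequency that differs from its probability by less than $\varepsilon/4$.

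Among the HMMs on $m$ states all of whose words occur in the sample, output one of largest frequency. This $H$ satisfies $H\subseteq M$. Since $M'$ is a candidate, $\Pr_{\mathcal D_M}[H]>1-\varepsilon$. □

## 4 Learning with More States

The proof above counts states almost exactly. If the target may have cycles, the learner can be given a considerable surplus.

**Theorem 3.** *Let $m=6n$ and $\delta<1/2$, and let $n$ be a power of two.*

(a) *For every integer $C\ge1$ there is a constant $g$ such that, for large $n$ and $\varepsilon=n^{-g}$, a learner that may output $Cm$ states needs at least $n^{n/2}$ examples.*

(b) *For large $n$, every integer $1\le r\le n/4$ and $\varepsilon=4^{-n}$, a learner that may output $rn/4$ states needs at least $(1/\varepsilon)^{n/(4r)}$ examples.*

*In particular, no learner that outputs $o(m^2)$ states has sample size polynomial in $n$, $m$, $1/\varepsilon$ and $1/\delta$.*

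*Proof.* Let $n=2^\nu$, $k=\nu$, $\ell=3\nu$ and $T=n/2$. Define $\mu$ and clean words as before, with this value of $\ell$. The two parts use the following parameters:
$$\begin{array}{llll}
\text{(a)}\quad r=2^{24C}, & \eta=1/n, & Y=\Sigma^r, & \varepsilon=n^{-r-8};\\[2pt]
\text{(b)}\quad r\text{ as given}, & \eta=2^{-\lceil n/r\rceil}, & Y=\{1^r\}, & \varepsilon=4^{-n}.
\end{array}$$

The model $M_0$ outputs $eye\mu$ and then fair coins forever. The key $e\in\Sigma^k$ is uniform. The filler $y$ is a nonempty sequence of fair coins, prolonged after each letter with probability $\eta$. This takes $2n-2$ states for each copy of the key, one looping fill state for each of the $n$ keys, and $\ell+3$ further states.

In $M_c$, replace the fill state of $c$ by a chain of $T$ states, after which the filler must end. Pad to $6n$ states. Then $d_{TV}(\mathcal D_{M_c},\mathcal D_{M_0})\le\eta^T/n$. Since $2k+T+\ell+2\le n$,
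$$\text{every word of $M_c$ that begins with $c$ has the factor $c\mu$.} \tag{5}$$

Let $H$ have $s$ states, with $s$ as permitted in the theorem, and call $c$ good if $\mathrm{error}_{M_c}(H)<\varepsilon$. For $y\in Y$, the model $M_c$ chooses key $c$ and filler $y$ with probability at least $(\eta/2)^r/n\ge4\varepsilon$. So for good $c$ we can apply Lemma 2 as in Step 1 above, with $x$ empty. We obtain a trace of $cyc\mu$ and a set of clean continuations of density at least $1/(2s^2)$. Let $Q_c$ be the set of states that these traces, for $y\in Y$, occupy on the filler.

We claim that $Q_c$ and $Q_{c'}$ are disjoint for different good keys. Suppose that they share a state, at position $t$ for $c$ and $t'$ for $c'$, where without loss of generality $t\ge t'$. By Lemma 1, $H$ generates the length $n$ prefix of $cy''c'\mu z$, for a fixed $y''$ with $1\le|y''|<2r$ and a set of clean $z$ of density at least $1/(2s^2)$.

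The word $cy''c'$ is clean: in (a) it is shorter than $\ell$, and in (b) we may take $y''$ to consist of ones. So the only occurrence of $\mu$ is preceded by $c'$. By (5), these prefixes are not in $M_c$. Their density is $\Omega(n^{-7})$ in (a) and at least $2^{-n}$ in (b). Both exceed $\varepsilon$, which proves the claim.

Next we bound $|Q_c|$ from below for good $c$.

In (a), for nonempty $y$ let $S(y)$ be the set of last states of the runs for $cy$ that stay in $Q_c$ after position $k$. The set $S(y\beta)$ is determined by $S(y)$ and $\beta$, and $S(y)\ne\emptyset$ whenever $|y|\le r$. Some $S(y)$ is empty. Otherwise $H$ would generate all words beginning with $c$. At least half of these are clean, hence outside $M_c$, and the error would be at least $1/(2n)$. For a shortest $y$ with $S(y)=\emptyset$, the nonempty prefixes of $y$ give distinct sets. Thus $r<|y|\le2^{|Q_c|}$, and $|Q_c|>24C$.

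In (b), the trace cannot repeat a state on the filler $1^r$. If it did, $H$ would generate $c1^{n-k}\notin M_c$, and the error would be at least $2^{-n}$. Thus $|Q_c|=r$.

In both parts at most $n/4$ keys are good. By Proposition 1, at least $\eta^{-T}$ examples are needed, which gives the stated bounds. The last assertion follows from (b) with $r=o(n)$. □

A sufficiently large polynomial surplus changes the situation.

**Theorem 4.** *There is a learner that uses $\mathrm{poly}(n,m,1/\varepsilon,1/\delta)$ examples and outputs an HMM with $O(m^2n^5/(\varepsilon\delta)^2)$ states, whose error is less than $\varepsilon$ with probability at least $1-\delta$. If $\mathrm P=\mathrm{NP}$, it can be implemented in randomized polynomial time.*

We may assume $n\ge2$. The main step is to remove the very unlikely words from a known model while keeping most of its probability. We use a weighted second moment argument, of a kind that is standard in percolation theory [4,10].

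**Proposition 3.** *Let $M$ be a target on $m$ states, let $0<\gamma<1$, and let $R\ge mn^4/\gamma^2$ be an integer. There is a random HMM $H$ with at most $2nmR$ states such that*
$$\Pr[w\in H]\le R\,2^n\,\mathcal D_M(w)\ \text{ for all }w\in\Sigma^n,\qquad\text{and}\qquad\mathbb E\,\Pr\nolimits_{\mathcal D_M}[H]\ge1-2\gamma .$$

*Proof.* Introduce a dummy state $q_0=*$ at time 0, with $a_{*,q}=\pi_q$. Form a graph with vertices $(t,q,i)$, where $0\le t\le n$, $1\le i\le R$, and $q=*$ exactly when $t=0$. For each letter $\beta$, insert an edge labelled $\beta$ from $(t-1,q,i)$ to $(t,q',i')$ with probability $2a_{q,q'}b_{q',\beta}/R$. All these choices are independent. Write $\omega_f$ for the probability of the edge $f$.

Let the words of $H$ be the labels of the paths from level 0 to level $n$. To obtain an HMM, split each vertex of positive level according to the incoming letter, and give equal probabilities to the available initial states and to the available transitions. If there is no such path, use a single final state. The expected number of paths labelled $w$ is $R^{n+1}(2/R)^n\mathcal D_M(w)$. This proves the first inequality.

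For the second, fix $w$ with $\mathcal D_M(w)>0$, and put
$$g_t(q)=2^{n-t}\Pr[\text{the next $n-t$ letters are }w_{t+1}\cdots w_n\mid q_t=q].$$
Conditionally on the output $w$, the states of $M$ form a Markov chain. At time $t$ it moves from $q$ to $q'$ with probability
$$2a_{q,q'}b_{q',w_t}\,g_t(q')/g_{t-1}(q). \tag{6}$$
Let $B=mn^2/\gamma$. Call a run *tame* if $g_{t'}(q_{t'})\le Bg_t(q_t)$ for all $0\le t<t'\le n$. Let $\alpha(w)$ be the conditional probability that the run is tame.

We first show that $\alpha$ has mean at least $1-\gamma$ under $\mathcal D_M$. We have $g_t(q_t)\ge Wg_{t'}(q_{t'})$, where $W$ is $2^{t'-t}$ times the probability of the outcome $(w_{t+1}\cdots w_{t'},q_{t'})$ given $q_t$. There are at most $m2^{t'-t}$ such outcomes. So when word and run are drawn from $M$, the event $W<1/B$ has probability at most $m/B$. A union bound over the at most $n^2$ pairs $t<t'$ gives the assertion.

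For fixed $w$, choose a potential path $P$ labelled $w$ by drawing its states from (6) and its indices uniformly and independently. Define the following function of the random graph:
$$V=\mathbb E_P\Big[\mathbf 1\{P\text{ tame}\}\prod_{f\in P}\frac{\mathbf 1\{f\text{ present}\}}{\omega_f}\Big].$$
Then $\mathbb EV=\alpha(w)$, and $V>0$ implies $w\in H$. If $P'$ is an independent copy of $P$, then
$$\mathbb EV^2\le\mathbb E_{P,P'}\Big[\mathbf 1\{P\text{ tame}\}\prod_{f\in P\cap P'}\omega_f^{-1}\Big].$$

Fix a tame $P$. The edges it shares with $P'$ form maximal segments, and these have no level in common. Consider a segment of $P$ from level $t$ to level $t'>t$. Whatever $P'$ does before level $t$, it meets $P$ at level $t$ with probability at most $1/R$. By (6), it then follows the segment with probability
$$\frac{g_{t'}(q_{t'})}{g_t(q_t)}\prod_f\omega_f\le B\prod_f\omega_f,$$
where $f$ ranges over the edges of the segment. So any given family of $j$ segments contributes at most $(B/R)^j$ to the expectation over $P'$. There are at most $n^2$ possible segments. Hence
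$$\mathbb EV^2\le\alpha(w)(1+B/R)^{n^2}\le\alpha(w)\exp(\gamma).$$
By the Cauchy–Schwarz inequality, $\Pr[w\in H]\ge\alpha(w)\exp(-\gamma)$. Averaging over $w$ completes the proof. □

*Proof of Theorem 4.* Let $\gamma=\varepsilon\delta/8$, let $R$ be the least power of two with $R\ge mn^4/\gamma^2$, and let $\xi=\gamma/R$.

We first find a model $\hat M$ on $m$ states with $d_{TV}(\mathcal D_M,\mathcal D_{\hat M})\le\xi$. This is the usual maximum likelihood argument (cf. [1]). Giving the final states of $M$ self-loops does not change $\mathcal D_M$, so assume that it has none. For a sample of size $N$, let $G$ be the least power of two with $G\ge4Nn(m+2)/(\delta\xi)$. Let $\mathcal G$ be the set of $m$-state models without final states whose probabilities are multiples of $1/G$. Then $|\mathcal G|\le(G+1)^{m^2+3m}$. Choose $\hat M\in\mathcal G$ to maximize the likelihood of the sample.

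Rounding $M$ gives a model $M^*\in\mathcal G$ at distance at most $n(m+2)/G\le\xi/2$ from $M$. At a cost of $\delta/4$ in probability, we may regard the sample as drawn from $M^*$. Let $M'\in\mathcal G$ have distance at least $\xi/2$ from $M^*$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $M'$ has at least the likelihood of $M^*$ is at most
$$\Big(\sum_w\sqrt{\mathcal D_{M'}(w)\mathcal D_{M^*}(w)}\Big)^N\le(1-\xi^2/4)^{N/2}.$$
Since $\log|\mathcal G|$ grows only logarithmically with $N$, a polynomial $N$ makes the sum over all such $M'$ at most $\delta/4$. So $\hat M$ is within $\xi$ of $M$ with probability at least $1-\delta/2$.

Now apply Proposition 3 to $\hat M$ and output $H$. When $\hat M$ is within $\xi$ of $M$,
$$\mathbb E\Pr\nolimits_{\mathcal U}[H-M]\le R\Pr\nolimits_{\mathcal D_{\hat M}}[\Sigma^n-M]\le\gamma,\qquad\mathbb E\Pr\nolimits_{\mathcal D_M}[M-H]\le2\gamma+\xi\le3\gamma .$$
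By Markov's inequality, the error is at least $\varepsilon$ with probability at most $4\gamma/\varepsilon=\delta/2$.

Only the search for $\hat M$ may take more than polynomial time. Likelihoods are computable exactly in polynomial time by the forward method [9], so this search is an NP optimization problem. It is solvable in polynomial time if P = NP. □

Two questions remain open: whether a superpolynomial sample bound holds for constant $\varepsilon$, and how large a surplus of states is needed to reach polynomial sample size when $\varepsilon$ is inverse polynomial.
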